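# Limits to prepaid evaluation at the frontier: A trusted judge saves a constant factor or everything

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorner, Nastl and Hardt showed that a weak judge can at best halve the number of uniformly sampled labels needed for unbiased evaluation. This leaves open a more attractive strategy: invest once in an excellent judge, trust it, and spot-check each new model with a few well-chosen labels. We determine what this strategy can guarantee. We allow any $S$-bit judge trained on the complete answer key, any estimator, and fully adaptive labeling. Suppose the evaluated model has error at most $\varepsilon$ and is picked from $L$ candidates after the judge is published. On large benchmarks, $n$ labels can guarantee precision $\delta$ if and only if, up to absolute constants,
$$\varepsilon n+S/\log L\ \ge\ (\varepsilon/\delta)^2 .$$
Combining a judge with labels therefore gains only a constant factor over the better of the two resources alone. For unrestricted models we find a sharp threshold. The label cost remains of order $1/\delta^2$ until the judge has enough bits to correct every mistake of the model, and then it drops to a constant. For uniform sampling we also determine the exact leading constant, and show that all that trust contributes is one additional control variate.

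## 1 Introduction

A model judge is appealing because its cost is paid in advance. Experts help to build and validate it once, and it then scores many future models. Debiasing methods give up much of this appeal, since they collect new labels for every evaluated model. Dorner et al. (2025) proved that these methods gain at most a factor two when the judge is no more accurate than the model.

Their theorem concerns weak judges, unbiased estimators and uniformly sampled labels. They point to three possible ways around it: better sampling, tasks whose answers are easier to check than to produce, and specialized evaluators trained on abundant data. A fourth is to stop treating the judge as unknown. If we have established everything about a judge, perhaps a few labels would suffice to check that a new model has not exploited it.

We study all four possibilities at once. We drop every assumption on the judge's accuracy, and keep another feature of the frontier: the evaluated model is built *after* the judge, and its developers can use the judge to build it. We ask how much of the labeling cost can be prepaid under this condition.

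### 1.1 Our contributions

- **An exchange rate between bits and labels.** Our main result (Theorem 1) shows that an $S$-bit judge facing $L$ candidate models is worth $\Theta(S/(\varepsilon\log L))$ labels. This amount is *added* to the label budget. If any scheme saves more than a constant factor, then a judge larger by a constant factor needs no labels at all (Corollary 2).
- **A sharp threshold.** When models are unrestricted, we locate the number of judge bits per prompt at which the label cost falls from $\Theta(1/\delta^2)$ to $O(1)$ (Theorem 5). The lower bound extends to arbitrary trusted knowledge about the task (Proposition 4).
- **The exact value of trust.** For uniform sampling and any full-support joint distribution of judge outputs, correct answers and model answers, we find the optimal constant among all estimators, including biased ones (Theorem 6).

The adaptive lower bounds rest on an inequality for correlated strings (Lemma 3). It extends the central inequality in the Gap-Hamming lower bound of Chakrabarti and Regev (2012) from vanishing to constant correlations.

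## 2 Formal setup and motivation

A benchmark has $N$ prompts, each with $K\ge2$ possible answers. We write $y\in[K]^N$ for the answer key and identify a model with its answers $m\in[K]^N$. The goal is to estimate
$$\operatorname{err}(m,y)=\frac1N\,|\{i:m_i\ne y_i\}|.$$
Logarithms are natural unless a base is given.

A *scheme* with $S$ bits and $n$ labels has two stages.

1. **Training.** From the entire key and an independent random seed $\omega$, it computes a judge $J=J(y,\omega)\in\{0,1\}^S$.
2. **Evaluation.** An evaluator receives $\omega$, $J$ and $m$. Using fresh coins, it queries at most $n$ entries of $y$ and outputs an estimate $\hat\theta$. Each query may depend on everything seen so far.

Computation is unlimited, and only information that depends on $y$ counts towards $S$. This covers ensembles, verifiers, rubrics and calibration tables, combined with any rule for choosing labels.

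Given $(y,\omega)$, we say that $m$ is *served* if, over the evaluator's coins,
$$\mathbb P\{\hat\theta>\operatorname{err}(m,y)+\delta\}\le\alpha
\quad\text{and}\quad
\mathbb P\{\hat\theta<\operatorname{err}(m,y)-\delta\}\le\alpha .$$
We set $\alpha=1/4$, except in Section 4.

### 2.1 Frontier models can react to the judge

If the model is independent of the judge's seed, the judge can simply contain a labeled random test set. The question becomes interesting when the model can depend on the judge. We measure this dependence by the number of options open to the developer.

A scheme is *$L$-reliable* at error level $\varepsilon$ if the following holds. For every key $y$ and every list of at most $L$ models with error at most $\varepsilon$, all models on the list are served with probability at least $1/2$ over $\omega$.

The developer can thus inspect the judge and submit any candidate. Tuning $s$ bits of a model against the judge corresponds to $L=2^s$. The case $L=\infty$ allows every model with error at most $\varepsilon$.

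Without a judge, the sample mean of $\lceil4\varepsilon/\delta^2\rceil$ labels is $\infty$-reliable, by Chebyshev's inequality. Up to a constant, the sample efficiency factor of a scheme is therefore $\varepsilon/(n\delta^2)$.

## 3 Spot-checking a trusted judge

### 3.1 Judge bits and labels add

One might expect the two resources to reinforce each other, with the judge supplying precision and the labels detecting overfitting. Our main result shows that they do not.

**Theorem 1.** *There is an absolute integer constant $C$ such that the following holds for all $K\ge2$, $0<\varepsilon\le1/2$, $0<\delta\le\varepsilon/C$ and $C\le L<\infty$.*

*(a) If $N\ge C\max\{S/\varepsilon,\ \varepsilon/\delta^2\}$, every $L$-reliable scheme with $S$ bits and $n$ labels satisfies*
$$\varepsilon n+\frac{S}{\log L}\ \ge\ \frac1C\Big(\frac\varepsilon\delta\Big)^2 .$$

*(b) For every $N$, such a scheme exists whenever the left side is at least $C(\varepsilon/\delta)^2$.*

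We prove Theorem 1 in Appendix A.3. The hard candidates in part (a) are independent noisy copies of the key. Their only dependence on the judge comes from the choice of which one to submit.

**Corollary 2.** *Under the conditions of Theorem 1(a), suppose that an $L$-reliable scheme with $S$ bits uses $n<\varepsilon/(2C\delta^2)$ labels. Then there is an $L$-reliable scheme with $2C^2S$ bits and no labels.*

*Proof.* Part (a) gives $S/\log L\ge(\varepsilon/\delta)^2/(2C)$. Apply part (b). ∎

For every bit that a developer tunes against it, a judge needs on the order of $(\varepsilon/\delta)^2$ bits of its own. A judge well below that size leaves the order of the label cost unchanged, however the labels are chosen.

### 3.2 Why adaptive labeling does not escape the bound

The main difficulty is that the evaluator sees all of the model's answers and can search them for unusually informative queries. We control this with the following inequality.

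Let $\mu_\rho$ be the law of two uniform strings $x,u\in\{\pm1\}^d$ whose coordinate pairs are independent with $\mathbb E\,x_iu_i=\rho$. A *rectangle* is a product of a set of strings $x$ and a set of strings $u$.

**Lemma 3.** *Let $0<\beta\le\gamma\le1/25$ and $\rho=\tanh\beta$. Every rectangle $\mathcal R$ with $\mu_0(\mathcal R)\ge e^{-\gamma d}$ satisfies*
$$\mu_\rho(\mathcal R)\,\mu_{-\rho}(\mathcal R)\ \ge\ e^{-25\gamma\beta^2d}\,\mu_0(\mathcal R)^2 .$$

The proof is in Appendix A.1. To use the lemma, we hide $d$ uncertain prompts in the benchmark, so that estimating the error amounts to estimating $\langle x,u\rangle$. We then run the evaluator many times with the same judge. This makes its failure probability exponentially small, while the judge's bits are counted only once. If each run is cheap, all runs together find few of the hidden prompts, and their behavior is described by few rectangles. Lemma 3 shows that these rectangles cannot separate $\mu_0$ from both $\mu_\rho$ and $\mu_{-\rho}$ so reliably.

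### 3.3 The judge must know everything the model does not

Theorem 1(a) requires $S\le\varepsilon N/C$. We now consider larger judges and take $L=\infty$.

Any knowledge that we fully trust restricts the key to some set $Y$. It could come from a judge of any size, from exact scores of earlier models, or from logical relations between prompts. The next result shows that such knowledge cannot change the order of the label cost while exponentially many keys remain possible near one frontier model.

**Proposition 4.** *Fix $K$, $\sigma>0$ and $0<\varepsilon_1<\varepsilon<1$. There is $c>0$ such that the following holds whenever $1/(c\sqrt N)\le\delta\le c$. Let $Y\subseteq[K]^N$ contain at least $2^{\sigma N}$ keys with $\operatorname{err}(m_0,y)\le\varepsilon_1$, for some model $m_0$. Consider an evaluator that knows $Y$ and, for every $y\in Y$, serves every model with error at most $\varepsilon$. Then it uses $n\ge c/\delta^2$ labels.*

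This yields an exact threshold. Let
$$H_K(\varepsilon)=-\varepsilon\log_2\varepsilon-(1-\varepsilon)\log_2(1-\varepsilon)+\varepsilon\log_2(K-1),$$
the number of bits per prompt needed to list a model's mistakes together with their corrections.

**Theorem 5.** *Fix $K$, $0<\varepsilon<1-1/K$ and $R>0$, and let $S=\lfloor RN\rfloor$.*

*(a) If $R<H_K(\varepsilon)$, there is $c>0$ such that every $\infty$-reliable scheme uses $n\ge c/\delta^2$ labels whenever $1/(c\sqrt N)\le\delta\le c$.*

*(b) If $R>H_K(\varepsilon)$, there is $n_0$ such that, for all large $N$, some scheme with $n_0$ uniformly sampled labels recovers the entire key with probability at least $3/4$. It does so for every key and every model with error at most $\varepsilon$. In particular, it is $\infty$-reliable with $\delta=0$.*

The proofs are in Appendices A.4 and A.5. The capacity at which evaluation becomes scalable is exactly the capacity at which the judge can make the frontier model perfect.

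Easy verification does not avoid this threshold. A judge storing a random ten-bit hash of each correct answer has expected agreement above $99.9\%$ with the true scores of any fixed model. Yet if answers are long enough that $\varepsilon\log_2(K-1)>10$, no use of ten bits per prompt improves the guaranteed order $1/\delta^2$.

## 4 Going beyond worst-case tasks

We now fix the statistical relationship between the task, the model and existing judges, and compute exact constants. In this section, labels are drawn at independent uniform positions.

Each prompt carries a public feature $a_i$ from a finite set, such as the outputs of off-the-shelf judges. These features are available in both stages and do not count towards $S$. Let $P$ be a distribution of triples $(a,y,m)$ with full support, and draw the pairs $(a_i,y_i)$ independently from its marginal. If $Q$ has the same $(a,y)$-marginal as $P$, a *model of type $Q$* draws its answers independently from $Q(\cdot\mid a_i,y_i)$.

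We consider sequences with $\delta\to0$, $\delta^2N\to\infty$ and $L\to\infty$. A sequence of schemes is *reliable near $P$* if, for every sequence of types with $\|Q-P\|_1=O(\delta)$, it serves all of $L$ independent models of type $Q$ with probability tending to one. This probability includes the draw of the benchmark. Define
$$v^*=\min_{f,g}\ \operatorname{Var}_P\big(\mathbf 1\{m\ne y\}-f(a,y)-g(a,m)\big).$$
It is positive, because $P$ has full support and $\mathbf 1\{m\neq y\}$ is not additive in $y$ and $m$.

**Theorem 6.** *Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$.*

*(a) If $S=o(\min\{N,\ \delta^{-2}\log L\})$, every sequence of schemes that is reliable near $P$ satisfies $\liminf n\delta^2\ge z^2v^*$.*

*(b) If $\log L=o(N)$, then for every $\eta>0$ there is such a sequence with $S=O(\log(1/\delta))$ and $n=\lceil(1+\eta)z^2v^*/\delta^2\rceil$.*

We prove Theorem 6 in Appendix A.6. The term $g(a,m)$ is the usual control variate of prediction-powered inference. The term $f(a,y)$ requires the judge to store a single average. In the stated range, no further training on the key improves on storing this one number.

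**Corollary 7.** *Let $K=2$ and let $a$ be the answer of an existing judge. Let $p_{ij}>0$ be the probability that the judge's error indicator is $i$ and the model's is $j$, and suppose these indicators are independent of $a$. Write $\varepsilon=p_{01}+p_{11}$. Then the optimal sample efficiency factor in Theorem 6 is*
$$\frac{\varepsilon(1-\varepsilon)}{v^*}=\frac{\varepsilon(1-\varepsilon)}4\sum_{i,j}\frac1{p_{ij}} .$$
*If the judge's error lies in $[\varepsilon,1/2]$ and the model shares half of its mistakes with the judge, this factor is at most $3/2$.*

The factor is unbounded as $p_{01}\to0$ with $\varepsilon$ fixed. In that limit the model is right wherever the judge is right, so its error equals the judge's error minus their disagreement. This is the setting in which Dorner et al. show that proxy scores reverse rankings, and knowing the judge's accuracy lets us undo the reversal. Trust can thus beat twice the data for particular models. But a weak judge cannot do so for all models of a given accuracy.

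## 5 Related work

**Debiasing methods.** Chaganty et al. (2018) and Angelopoulos et al. (2023) combine proxy scores with labels, Zrnic and Candès (2024) choose the labels actively, and Chen et al. (2026) study efficient estimators for LLM judges. The closest work is Dorner et al. (2025). Their bound holds for each individual model, given a weak judge and a restricted class of estimators. Ours allow all judges and estimators, and concern guarantees over families of models. Neither implies the other.

**Reusing a judge.** Feng et al. (2026) and Shen et al. (2026) analyze the benefit of knowing or bounding a judge's error rates on the evaluated model. Fiedler (2026) and Li (2026) examine how such rates change between models, and Gao et al. (2023) measure the effect of optimizing against a learned judge. We trust what the judge knows about the task and leave its errors on future models unconstrained. Measuring adaptivity by $\log L$ follows the description-length approach of Dwork et al. (2015).

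**Communication and data structures.** The two endpoints of Theorem 1 are essentially known. The case $S=0$ is a classical sampling bound (Canetti et al., 1995), and $n=0$ corresponds to sketching with small failure probability (Jayram and Woodruff, 2013). Our upper bound uses the sketch of Kushilevitz et al. (2000). The contribution here is the lower bound for both resources together, with adaptive queries and optimal dependence on $\varepsilon$.

Chakrabarti and Regev (2012, Lemma 2.5) prove a rectangle inequality for $\rho$ of order $d^{-1/2}$. Our proof of Lemma 3 draws on the symmetric strong data processing method of Liu et al. (2017), which Hadar et al. (2019) applied to estimating correlations. Applying their communication bound directly would charge $\log N$ bits per query. Describing many queries by their unordered set is an idea of Pătraşcu and Thorup (2006).

**Side information.** Theorem 5(b) is a variant of standard coding arguments (Slepian and Wolf, 1973; Guruswami, 2003); the converse is our contribution. The variance $v^*$ is the known-marginals efficiency bound of Bickel et al. (1991), taken conditionally on $a$. Marginal statistics play a similar role in zero-rate multiterminal inference (Han and Amari, 1998). Our proof that this bound survives an arbitrary trained judge uses the tensorization argument of Ahlswede and Gács (1976), and conditions on extra labels in the manner of Montanari (2008).

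## 6 Discussion

Once developers can react to a judge, prepaid evaluation has two regimes. A judge that is large relative to the optimization it faces can replace labels. A smaller one cannot be rescued by a small number of spot checks, even with adaptive labeling and unlimited training data.

The results have limits. Theorems 1 and 5 are worst-case over answer keys, so a compressible task or a favorable model can be much cheaper to evaluate. The judges in their upper bounds are codes, and we do not claim that language models attain those bounds. The lower bounds place no computational restriction on developers, and cryptographic assumptions can change related sketching problems (Boyle et al., 2019).

We have not determined the optimal constant for adaptive labeling, and in particular we do not prove that it is two. The constant in Theorem 1 is absolute but large. The one in Theorem 5 depends on $K$, $\varepsilon$ and $R$.

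## A Proofs

We write $D$, $\mathsf H$ and $I$ for relative entropy, entropy and mutual information. We use two standard estimates. First, $\sum_{i\le\theta d}\binom di\le(e/\theta)^{\theta d}$ for $0<\theta\le1$. Second, a ball of relative radius $\varepsilon<1-1/K$ in $[K]^N$ has between $2^{(H_K(\varepsilon)-o(1))N}$ and $2^{H_K(\varepsilon)N}$ elements.

### A.1 Lemma 3

Let $F(t)=\log\mathbb E_{\mu_0}[e^{t\langle x,u\rangle}\mid\mathcal R]$, and let $\pi_t$ be the law proportional to $\mathbf 1_{\mathcal R}\,e^{t\langle x,u\rangle}$. Fix $|t|\le\gamma$ and compute all information quantities under $\pi_t$. Since $x$ and $u$ are independent under $\pi_0$,
$$tF'(t)-F(t)=D(\pi_t\|\pi_0)\ \ge\ I(x;u)\ \ge\ \sum_{i=1}^d I(x_i;u_i\mid x_{<i},u_{>i}).\tag{1}$$
The last step keeps the diagonal terms in the chain rule $I(x;u)=\sum_{i,j}I(x_i;u_j\mid x_{<i},u_{>j})$.

*One coordinate.* Condition on $(x_{<i},u_{>i})$. For every $j\ne i$, one factor of $x_ju_j$ is now fixed. Summing out the remaining variables therefore leaves a law for $(x_i,u_i)$ of the form $p(a,b)=A(a)B(b)e^{tab}$. Hence $p_{++}p_{--}=e^{4t}p_{+-}p_{-+}$, or equivalently
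$$p_{++}p_{--}-p_{+-}p_{-+}=\tanh(2t)\,(p_{++}p_{--}+p_{+-}p_{-+}).$$
Writing $p(a,b)=(1+\lambda_ia+\nu_ib+\kappa_iab)/4$ turns this into
$$\kappa_i-\lambda_i\nu_i=\tfrac12\tanh(2t)\,(1+\kappa_i^2-\lambda_i^2-\nu_i^2).$$
The $\ell_1$ distance from $p$ to the product of its marginals is $|\kappa_i-\lambda_i\nu_i|$. Pinsker's inequality and $s^2\ge2s-1$ now give
$$I(x_i;u_i\mid x_{<i},u_{>i})\ \ge\ \tfrac18\tanh^2(2t)\,\big(1-2\,\mathbb E\lambda_i^2-2\,\mathbb E\nu_i^2\big).\tag{2}$$

*Summing over coordinates.* The density of $\pi_t$ with respect to $\mu_0$ is at most $e^{\gamma d+2|t|d}\le e^{3\gamma d}$. Thus $\mathsf H(x,u)\ge 2d\log2-3\gamma d$, and so $\mathsf H(x\mid u)\ge d\log2-3\gamma d$. By Pinsker's inequality, and because conditioning reduces entropy,
$$\sum_i\mathbb E\lambda_i^2\le2\sum_i\big(\log2-\mathsf H(x_i\mid x_{<i},u_{>i})\big)\le2\big(d\log2-\mathsf H(x\mid u)\big)\le6\gamma d .$$
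The same bound holds for $\sum_i\mathbb E\nu_i^2$. Moreover, $\tanh^2(2t)\ge4t^2(1-8t^2/3)\ge4t^2(1-\gamma)$. Inserting these bounds into (1) and (2) yields
$$tF'(t)-F(t)\ge(1-25\gamma)\,t^2d/2 .$$

*Integrating.* As $F(0)=0$, the function $F(t)/t$ is smooth. Its derivative is at least $(1-25\gamma)d/2$ on $[-\beta,\beta]$. Integrating over this interval gives
$$F(\beta)+F(-\beta)\ge(1-25\gamma)\beta^2d .$$
The lemma follows from $\mu_{\pm\rho}(\mathcal R)=\mu_0(\mathcal R)\,e^{F(\pm\beta)}/\cosh^d\beta$ and $\cosh\beta\le e^{\beta^2/2}$. ∎

### A.2 Two auxiliary results

From now on, $\gamma=10^{-3}$. Let $\xi$ be an auxiliary random variable. Write $\mathbb P_r$ for the law under which $(x,u)\sim\mu_r$ is independent of $\xi$.

**Proposition 8.** *Let $0<\rho\le\gamma/2$ and $\rho^2d\ge500$. Let $V$ be an event with $\mathbb P_0(V)\ge1/4$, and let $T$ be a function of $(\xi,x,u)$. Suppose that for each value of $\xi$, the event $V$ is a disjoint union of at most $e^{\gamma d/2}$ rectangles, on each of which $T$ depends only on $x$. Then for some $r\in\{0,\rho,-\rho\}$,*
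$$\mathbb P_r\big(V\text{ and }|T-\langle x,u\rangle/d|>\rho/8\big)>e^{-\rho^2d/6}.$$

*Proof.* Suppose not, and let $E=V\cap\{|T|\le\rho/4\}$. Hoeffding's inequality gives
$$\mathbb P_0(E)\ge\tfrac14-e^{-\rho^2d/6}-2e^{-\rho^2d/128}\ge\tfrac1{10}.$$
On $E$, either $T$ is off by more than $\rho/8$, or $|\langle x,u\rangle/d|\le3\rho/8$. Hence
$$\mathbb P_{\pm\rho}(E)\le e^{-\rho^2d/6}+e^{-25\rho^2d/128}\le2e^{-\rho^2d/6}.$$

For each $\xi$, the event $E$ is again a disjoint union of at most $e^{\gamma d/2}$ rectangles. Those of $\mu_0$-measure below $e^{-\gamma d}$ have total measure at most $e^{-\gamma d/2}\le1/20$. Apply Lemma 3 to the others, with $\beta=\operatorname{artanh}\rho\le1.01\rho$. By Cauchy–Schwarz,
$$\sqrt{\mathbb P_\rho(E)\,\mathbb P_{-\rho}(E)}\ \ge\ \mathbb E_\xi\sum_{\mathcal R}\sqrt{\mu_\rho(\mathcal R)\mu_{-\rho}(\mathcal R)}\ \ge\ \tfrac1{20}\,e^{-0.013\rho^2d}.$$
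For $\rho^2d\ge500$, this contradicts the upper bound. ∎

We will use two observations when applying the proposition.

*Rectangles.* Consider a deterministic procedure that receives $x$ and some advice determined by $u$, and then adaptively reads a table determined by $u$. Fix the advice, the unordered set $B$ of cells read, and their contents. The corresponding inputs form a rectangle. Indeed, $u$ must produce this advice and these contents, while $x$ must cause the procedure to read exactly $B$ when given them. On this rectangle, the output depends only on $x$.

*Repetition.* Let $k$ be the least odd integer with $k\ge2\rho^2d$, so that $k\le3\rho^2d$. If $m$ is served, then by Hoeffding's inequality the median of $k$ independent evaluations is off by more than $\delta$ with probability at most
$$2e^{-k/8}\le2e^{-\rho^2d/4}.\tag{3}$$

**Lemma 9.** *Draw a benchmark and a seed. Then draw $L$ models that are independent and identically distributed given the benchmark, and independent of the seed. Suppose all are served with probability at least $1-\eta$. Let $G$ be the event that, given the benchmark and seed, one such model fails to be served with probability at most $2/L$. Then $\mathbb P(G)\ge1-\eta/(1-e^{-2})$.*

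*Proof.* Outside $G$, some model fails to be served with conditional probability at least $1-e^{-2}$. ∎

### A.3 Theorem 1

**Part (a).** Choose an absolute constant $c_1\in(0,2/5)$ with $(4e/c_1)^{c_1}\le e^{\gamma/2}$. Set $C_1=200/c_1$ and
$$w=\lceil1/\varepsilon\rceil,\qquad\rho=32w\delta,\qquad d=\lceil C_1\max\{S,\rho^{-2}\}\rceil,\qquad M=\lfloor c_1d\rfloor .$$
For large $C$, the assumptions give $\rho\le\gamma/2$ and $dw\le N$. We also have $\rho^2d\ge500$ and $M\ge c_1d/2\ge100\max\{S,1\}$.

*Reducing the benchmark.* Use only two answers, denoted $\pm1$. Take $dw$ base prompts and copy each $\lfloor N/(dw)\rfloor$ times. On all remaining prompts, give the key and every model the same fixed answer. This multiplies errors by a known factor in $[1/2,1]$. We thus obtain an $L$-reliable scheme on the $dw$ base prompts with precision $2\delta$.

*Hard models.* Divide the base prompts into $d$ blocks of size $w$, and draw $y$ uniformly. To draw a model with parameter $r\in\{0,\pm\rho\}$, choose one *hidden* position uniformly in each block. Let $u$ be the key on these positions. The model agrees with $y$ elsewhere, and its answers $x$ on the hidden positions satisfy $(x,u)\sim\mu_r$. Then
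$$\operatorname{err}(m,y)=\frac{1-\langle x,u\rangle/d}{2w}\le\varepsilon .$$
Apply Lemma 9 to the uniform mixture of the three values of $r$. We obtain an event $G$, determined by $(y,\omega)$, such that $\mathbb P(G)\ge2/5$ and
$$\mathbb P_r(G\text{ and }m\text{ is not served})\le6/L .\tag{4}$$

Run the evaluator $k$ times, with $k$ as in (3), and let $T=1-2w\cdot\text{median}$. An error of $2\delta$ in the median corresponds to an error of $4w\delta=\rho/8$ in $T$. Suppose for contradiction that
$$\log L\ge\rho^2d/4\qquad\text{and}\qquad kn\le Mw/12.\tag{5}$$

*Few hidden positions are found.* Let $X$ be the number of distinct hidden positions queried in all runs. First replace $J$ by a fixed string. For $r=0$, the model $m$ is uniform and independent of the hidden positions and of $u$. Reveal after each query whether its position was hidden.

In a block with at most $w/2$ earlier queries, a query finds a new hidden position with conditional probability at most $2/w$. At most $2kn/w$ blocks receive more than $w/2$ queries, and each contains one hidden position. Therefore
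$$\mathbb E_0\,e^X\le\exp\Big((e-1)\frac{2kn}w+\frac{2kn}w\Big)\le e^{M/2}.$$
By Markov's inequality and a union bound over all $2^S$ strings, the actual judge satisfies $\mathbb P_0(X>M)\le2^Se^{-M/2}<1/10$. Thus $V=G\cap\{X\le M\}$ has $\mathbb P_0(V)\ge1/4$.

*Counting rectangles.* Let $\xi$ consist of $\omega$, the coins of all runs, the hidden positions, and the key on the other positions. Its law does not depend on $r$, and it is independent of $(x,u)$. Given $\xi$, the model is a function of $x$, while $J$ and $G$ are determined by $u$. Queries at other positions have fixed answers.

Partition $V$ by the value of $J$, the set of hidden positions queried, and their labels. This gives at most
$$2^S\,2^M(e/c_1)^{c_1d}\le(4e/c_1)^{c_1d}\le e^{\gamma d/2}$$
rectangles, on each of which $T$ depends only on $x$. But (3), (4) and (5) imply, for each $r$,
$$\mathbb P_r\big(V\text{ and }|T-\langle x,u\rangle/d|>\rho/8\big)\le8e^{-\rho^2d/4}\le e^{-\rho^2d/6}.$$
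This contradicts Proposition 8.

*Conclusion.* One of the conditions in (5) fails. If the second fails, then $w\le2/\varepsilon$ gives
$$n>\frac{Mw}{12k}\ge\frac{c_1w}{72\rho^2}=\Omega(\varepsilon/\delta^2).$$
If the first fails, then $\log L<\frac12C_1\max\{\rho^2S,1\}$. Taking $C\ge e^{C_1/2}$, we obtain $S/\log L>2/(C_1\rho^2)=\Omega(\varepsilon^2/\delta^2)$. All implied constants are absolute.

**Part (b).** One of the two terms is at least $\frac C2(\varepsilon/\delta)^2$. If it is $\varepsilon n$, use the sample mean.

Otherwise, let $w'=\lfloor1/\varepsilon\rfloor$. For each judge bit, the seed specifies $w'$ independent uniform positions and, for each of them, an independent random function $[K]\to\{0,1\}$. The bit is the parity of these functions applied to the key. The evaluator computes the same parities for $m$.

If $m$ has error $p$, the bits differ independently with probability $q(p)=(1-(1-p)^{w'})/2$. On $[0,\varepsilon]$,
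$$q'(p)\ge\frac{(1-\varepsilon)^{1/\varepsilon-1}}{4\varepsilon}\ge\frac1{11\varepsilon}.$$
Output the $p\in[0,\varepsilon]$ for which $q(p)$ is closest to the observed fraction of differing bits. By Hoeffding's inequality, this is off by more than $\delta$ with probability at most $2\exp(-2S\delta^2/(121\varepsilon^2))$ over the seed. A union bound over the $L$ candidates completes the proof. ∎

### A.4 Proposition 4

Discard all keys farther than $\varepsilon_1$ from $m_0$. The range of $\delta$ is nonempty only if $N\ge c^{-4}$, so we may assume that $N$ is large.

*Shattering.* We use the multiclass Sauer lemma (Haussler and Long, 1995) and include the short argument. A *configuration* is a set of prompts with two distinct answers specified for each. It is *shattered* if every choice among these answers occurs in some key of $Y$.

Any $Y$ shatters at least $|Y|$ configurations. To see this, induct on $N$ and split $Y$ by its first coordinate. A configuration on the other coordinates that is shattered by $j\ge1$ of the parts is shattered by $Y$, and so are $\binom j2$ extensions of it to the first coordinate. The claim follows from $1+\binom j2\ge j$.

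Choose $\kappa\in(0,\varepsilon-\varepsilon_1]$ with $(eK^2/\kappa)^\kappa<2^\sigma$. Fewer than $2^{\sigma N}$ configurations involve at most $\kappa N$ prompts. So a larger one is shattered, and by restriction so is one on $d=\lfloor\kappa N\rfloor$ prompts.

*Reduction.* Identify the choices in this configuration with $\{\pm1\}^d$. For each $u$, pick a key $y(u)\in Y$ that realizes it. Let $m(x)$ realize $x$ and agree with $m_0$ on all other prompts. If $b(u)$ counts the disagreements between $m_0$ and $y(u)$ on those other prompts, then
$$\operatorname{err}(m(x),y(u))=\frac{d-\langle x,u\rangle}{2N}+\frac{b(u)}N\le\kappa+\varepsilon_1\le\varepsilon .$$

Set $\rho=16N\delta/d$. For small $c$, we have $\rho\le\gamma/2$ and $\rho^2d\ge500$. Run the evaluator $k$ times as in (3), let $\xi$ be its coins, and put
$$T=1-\frac2d\big(N\cdot\text{median}-b(u)\big).$$
For every $(x,u)$, this is within $\rho/8$ of $\langle x,u\rangle/d$, except with probability $2e^{-\rho^2d/4}\le e^{-\rho^2d/6}$.

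Treat $b(u)$ as advice and $y(u)$ as the table. If $kn\le\theta N$, the inputs split into at most $(N+1)(eK/\theta)^{\theta N}$ rectangles on which $T$ depends only on $x$. For a small constant $\theta=\theta(\kappa,K)$ and large $N$, this number is at most $e^{\gamma d/2}$. That contradicts Proposition 8, with $V$ the whole space. Hence
$$n>\frac{\theta N}{k}\ge\frac{\theta N}{3\rho^2d}=\frac{\theta d}{768N\delta^2}\ge\frac c{\delta^2}.\qquad∎$$

### A.5 Theorem 5

**Part (a).** By averaging, there is a seed for which at least half of all keys have every model with error at most $\varepsilon$ served. Among these keys, a set $Y$ of size at least $K^N2^{-S-1}$ shares a single value of $J$.

Choose $\varepsilon_1<\varepsilon$ with $H_K(\varepsilon_1)>R$. A ball of radius $\varepsilon_1$ around a uniformly random center contains on average at least $2^{(H_K(\varepsilon_1)-R-o(1))N}$ members of $Y$. Apply Proposition 4 with $\sigma=(H_K(\varepsilon_1)-R)/2$, decreasing $c$ so that $N$ is large enough.

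**Part (b).** Color the keys one at a time with $2^S$ colors. Each key receives a uniformly random color among those not used by earlier keys within distance $\varepsilon$. For large $N$, at least half of the colors are always available. Any given $\ell+1$ keys therefore share a color with probability at most $2^{-(S-1)\ell}$.

The probability that some ball of radius $\varepsilon$ contains $\ell+1$ keys of one color is at most
$$K^N\,2^{(\ell+1)H_K(\varepsilon)N}\,2^{-(S-1)\ell}.$$
This tends to zero for a large enough constant $\ell$. Fix a coloring with no such ball, and let $J$ be the color of $y$.

Given $J$ and $m$, the evaluator lists the at most $\ell$ keys of that color within distance $\varepsilon$ of $m$. Each wrong candidate differs from $y$ on more than an $\varepsilon$ fraction of prompts. Thus $n_0$ uniform labels eliminate all wrong candidates, except with probability $\ell(1-\varepsilon)^{n_0}$. Choose $n_0$ to make this at most $1/4$. ∎

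### A.6 Theorem 6

Let $f,g$ attain $v^*$, normalized so that $\psi=\mathbf 1\{m\ne y\}-f-g$ has mean zero. Since $\psi$ is the residual of an orthogonal projection,
$$\mathbb E_P[\psi\mid a,y]=\mathbb E_P[\psi\mid a,m]=0,\qquad\mathbb E_P\psi^2=\mathbb E_P[\psi\,\mathbf 1\{m\ne y\}]=v^*.\tag{6}$$

**Part (b).** The judge stores the benchmark average of $f(a_i,y_i)$ to precision $\delta^2$. The evaluator adds the benchmark average of $g(a_i,m_i)$ and the sample average of $\psi$. Given the benchmark and model, the bias is at most $\delta^2$.

Since $\log L=o(N)$, Hoeffding's inequality and a union bound show that the empirical distributions of $(a_i,y_i,m_i)$ converge to $P$ in probability, uniformly over the $L$ models. The variance of one sampled term then converges uniformly to $v^*$. By the Berry–Esseen theorem, both error probabilities converge to $1-\Phi(z\sqrt{1+\eta})<\alpha$.

**Part (a).** Suppose the claim fails. After passing to a subsequence and adding unused labels, $n\delta^2\to c\in(0,z^2v^*)$. Choose $\eta>0$ such that $h=(2+\eta)\sqrt{c/v^*}<2z$, and define
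$$r=(2+\eta)\delta/v^*,\qquad P_0=P,\qquad P_1=(1+r\psi)P .$$
By (6), the two types have the same $(a,y)$- and $(a,m)$-marginals, and the error rate of $P_1$ exceeds that of $P_0$ by $(2+\eta)\delta$. Also, $nD(P_1\|P_0)\to h^2/2$.

Apply Lemma 9 to both types and let $G$ be the intersection of the resulting events, so that $\mathbb P(G)\to1$. Put $J'=(J,\mathbf 1_G)$. The assumptions allow us to choose integers $k\to\infty$ with
$$\delta^2S=o(k),\qquad k=o(\log L),\qquad k=o(\delta^2N).$$
Draw $k$ independent batches of $n$ labeled positions. Let $W_j$ consist of $(a,m,\omega,J')$ and the first $j$ batches. In this proof, $\mathbb P_0$ and $\mathbb P_1$ denote the laws of the experiment for the two types, and $\Delta(W)$ denotes the relative entropy of the law of $W$ under $\mathbb P_1$ with respect to its law under $\mathbb P_0$.

*Step 1: The judge adds little evidence.* We claim that
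$$\Delta(W_k)\le knD(P_1\|P_0)+O(\delta^2(S+1)).\tag{7}$$
Choose $p_*\in(0,1)$ with $P(y,m\mid a)\ge p_*/K^2$ everywhere, and set $\varphi=K^2P(y,m\mid a)\psi/p_*$. For a distribution $P'$ that does not depend on $r$,
$$P_1(y,m\mid a)=(1-p_*)P'(y,m\mid a)+p_*K^{-2}\big(1+r\varphi(a,y,m)\big).$$
The same formula with $r=0$ gives $P_0$. By (6), $\varphi$ sums to zero over $y$ and over $m$.

Let $A$ be the set of unlabeled prompts drawn from the second component. Let $\Gamma$ consist of $a$, $\omega$, the sampled positions, $A$, and all pairs $(y_i,m_i)$ outside $A$. Only the labeled prompts contribute to its relative entropy, so $\Delta(\Gamma)\le knD(P_1\|P_0)$.

Condition on $\Gamma$. The pairs in $A$ are independent with uniform marginals, and $J'$ is a function of $y_A$. Under $\mathbb P_0$, $m_A$ is independent of $y_A$. The conditional relative entropy of $(m_A,J')$ therefore equals $I(m_A;J')$ under $\mathbb P_1$.

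Let $U$ be uniform on $[K]$. The channel from $y_i$ to $m_i$ maps any law $\nu$ to a law $\nu'$ with
$$D(\nu'\|U)\le\chi^2(\nu'\|U)\le r^2\|\varphi\|_\infty^2\|\nu-U\|_1^2\le2r^2\|\varphi\|_\infty^2\,D(\nu\|U).$$
With indices ranging over $A$, it follows that
$$I(m_A;J')=\sum_iI(m_i;J',m_{<i})\le\sum_iI(m_i;J',y_{<i})\le O(r^2)\sum_iI(y_i;J',y_{<i}).$$
The last sum equals $I(y_A;J')\le S+1$. As $W_k$ is a function of $(\Gamma,m_A,J')$, this proves (7).

By the chain rule, there is $j<k$ for which batch $j+1$ has conditional relative entropy at most $h^2/2+o(1)$ given $W_j$. Moreover, $\Delta(W_j)=O(k)$.

*Step 2: Changing the error rate without changing the judge's view.* Define a law $\mathbb Q$ by drawing $W_j$ from $\mathbb P_1$, and then drawing $y$ and batch $j+1$ from $\mathbb P_0(\cdot\mid W_j)$. By the choice of $j$,
$$D\big(\mathbb P_1^{W_{j+1}}\,\big\|\,\mathbb Q^{W_{j+1}}\big)\le h^2/2+o(1).\tag{8}$$
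We also have $D(\mathbb Q\|\mathbb P_0)=\Delta(W_j)=O(k)$. By data processing, every event $E$ satisfies
$$\mathbb Q(E)\le\frac{O(k)}{\log(1/\mathbb P_0(E))}.$$

We apply this to two events. The event that $G$ holds but $m$ is not served has $\mathbb P_0$-probability at most $2/L$. For fixed $\zeta>0$, the event that the empirical distribution of the $N$ triples is farther than $\zeta\delta$ from $P_0$ has $\mathbb P_0$-probability $e^{-\Omega(\delta^2N)}$. Both therefore have vanishing probability under $\mathbb Q$. In addition, $\mathbb Q(G)\to1$, because $W_j$ determines $G$.

With $\mathbb Q$-probability tending to one, $m$ is thus served and the empirical distribution is within $o(\delta)$ of $P_0$. The same holds under $\mathbb P_1$ with $P_1$ in place of $P_0$. Run the evaluator on batch $j+1$ and compare its output with the midpoint of the two error rates. This gives a test of $\mathbb Q$ against $\mathbb P_1$, based on $W_{j+1}$, with both errors at most $\alpha+o(1)$.

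*Step 3: Removing the judge.* Let $Z$ list the $n$ triples $(a_i,y_i,m_i)$ in batch $j+1$, without their positions. It is a function of $W_{j+1}$, and it is an independent sample from the empirical distribution. Since $n=O(\delta^{-2})$ and $P$ has full support, its laws under $\mathbb Q$ and $\mathbb P_1$ are within $o(1)$ in total variation of $P_0^n$ and $P_1^n$.

The statistic $\sum\psi/\sqrt{nv^*}$, summed over $Z$, therefore converges to $\mathcal N(0,1)$ and $\mathcal N(h,1)$, respectively. Data processing and lower semicontinuity of relative entropy give
$$D(\mathbb P_1^Z\|\mathbb Q^Z)\ge h^2/2-o(1).$$
By (8) and the chain rule, the conditional relative entropy of $W_{j+1}$ given $Z$ tends to zero. Pinsker's inequality shows that drawing $W_{j+1}$ from $\mathbb Q(\cdot\mid Z)$ reproduces its law under both hypotheses, up to $o(1)$ in total variation.

Combined with Step 2, this yields a test of $P_0^n$ against $P_1^n$ with both errors at most $\alpha+o(1)$. The log-likelihood ratio of these hypotheses converges to $\mathcal N(\mp h^2/2,h^2)$. By the Neyman–Pearson lemma, the two errors sum to at least $2(1-\Phi(h/2))-o(1)$. This contradicts $h<2z$. ∎

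### A.7 Corollary 7

Given $a$, the pair $(y,m)$ has a $2\times2$ table with entries $p_{ij}$. By (6), multiplying its entries by $\psi$ gives zero row and column sums. Hence $\psi=\pm\lambda/p_{ij}$ for some $\lambda$, with a plus sign exactly when $m\ne y$. The second identity in (6) also holds conditionally on $a$, and reads $\lambda^2\sum p_{ij}^{-1}=2\lambda$. Since $\lambda\ne0$, we obtain $v^*=4/\sum p_{ij}^{-1}$.

If the judge has error $\tilde\varepsilon\in[\varepsilon,1/2]$ and $p_{11}=\varepsilon/2$, the four entries are $\varepsilon/2$, $\varepsilon/2$, $\tilde\varepsilon-\varepsilon/2$ and $1-\tilde\varepsilon-\varepsilon/2$. The sum of their reciprocals is largest at $\tilde\varepsilon=\varepsilon$. The factor is thus at most
$$\frac{1-\varepsilon}4\Big(6+\frac{\varepsilon}{1-3\varepsilon/2}\Big)\le\frac32,$$
where the last inequality uses $\varepsilon\le1/2$. ∎
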